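\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Error-free capacity of cell-autonomous learning under synapse-specific imbalance of all-or-none spike-timing-dependent plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Sequence storage by spike-timing-dependent plasticity is thought to require a precise balance between long-term potentiation (LTP) and long-term depression (LTD). The evidence comes from particular learning rules. We treat \textit{all} cell-autonomous rules, in which a neuron computes its weights and threshold in any way from its own spikes and the plasticity events at its own synapses. The network has $N$ threshold neurons and stores $p$ random patterns of fixed firing rate $f$. LTP and LTD are all-or-none events, with induction probabilities bounded away from $0$ and at most $3/4$. If the two probabilities agree at each synapse, order $N/\log N$ patterns can be retrieved without error. If their ratio is unknown and varies independently between synapses with a fixed, sufficiently regular density, however narrow, the best error-free capacity falls to order $\sqrt{N/\log N}$. We prove a sharp threshold and find its constant. We also determine the optimal one-step error rate, up to a logarithm, for $p$ between order $\sqrt N$ and order $N$. For monotone synapses of any complexity, with thresholds that do not adapt to LTP events, even a one-step overlap exceeding $f$ by a fixed amount requires $p=O(\sqrt N)$.

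\section*{Keywords}
spike-timing-dependent plasticity; balance of LTP and LTD; synaptic heterogeneity; storage capacity; spatio-temporal patterns; Fisher information

\section{Introduction}
In spike-timing-dependent plasticity (STDP), the order of a presynaptic and a postsynaptic spike decides between long-term potentiation (LTP) and long-term depression (LTD) \citep{Bi98}. Matsumoto and Okada used statistical neurodynamics to ask how well the two must be balanced for $N$ neurons to store a sequence by an additive rule. A zero-mean deviation that is redrawn at every pairing leaves the capacity proportional to $N$ \citep{MOa}. A persistent deviation $\epsilon$, common to all synapses, limits it to $O(1/\epsilon)$ patterns \citep{MOb}.

This leaves open whether balance is really necessary, or whether the additive rule is simply a poor one. There are reasons to hope for the latter. Normalizing the weights onto each neuron repairs badly tuned Hebbian rules \citep{Chechik01}, and soft bounds remove the fine tuning that hard bounds require \citep{Fusi07}. The memory lifetime of a synapse with $M$ states is $O(M\sqrt N)$ \citep{Lahiri13}, but synapses with several internal variables reach almost linear lifetimes when their modifications are balanced \citep{Benna15}. Some combination of homeostasis and synaptic complexity might therefore be expected to make balance unnecessary.

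We show that this hope fails for error-free retrieval when plasticity is all-or-none and each synapse has its own persistent, unknown imbalance. We allow any computation within a neuron and any amount of memory. The firing rate is fixed, the induction probabilities are bounded away from $0$ and at most $3/4$, and the imbalances are independent with a fixed regular density. The optimal error-free capacity is then asymptotic to an explicit multiple of $\sqrt{N/\log N}$, whereas precise balance gives at least order $N/\log N$ (Theorem~\ref{th.exact}). If errors are allowed, the best one-step error rate at a small loading rate $\alpha\gg N^{-1/2}$ is of order $\alpha$, up to a logarithm (Theorem~\ref{th.rate}). Monotone synapses with non-adaptive thresholds do much worse, and under a common imbalance they all obey a version of the $1/\epsilon$ law (Theorem~\ref{th.mono}).

The mechanism is that a synapse cannot distinguish a slightly larger number of pairings from a slightly larger induction probability. The average of the patterns to which a neuron should respond is therefore almost invisible to it, although it sees much of each single pattern. The closest idea known to us is due to \citet{Goldman95}, who showed that unknown, attribute-specific noise rates obstruct the learning of monomials. Our sum rule uses the integration by parts behind the inequality of \citet{VanTrees68}. The argument for monotone synapses is modeled on the formula of \citet{Russo81} and on sprinkling in percolation. The sharp constant is obtained by the standard device of planting, together with a decoupling estimate that prevents neurons from coordinating their errors.

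Section 2 defines the network and the learning rules. Section 3 analyzes one neuron with and without precise balance, and section 4 deduces the theorems. Section 5 discusses their scope. The two longer proofs are in the Appendix.

\section{Model}
The network consists of $N$ neurons with states in $\{0,1\}$, updated synchronously by
\begin{equation}
x_i(t+1)=F\Big(\sum_{j\ne i}J_{ij}x_j(t)-\theta_i\Big),
\end{equation}
where $F(u)=1$ for $u\ge0$ and $F(u)=0$ otherwise. It is to store a cycle $\xi^1\to\cdots\to\xi^p\to\xi^1$, $p\ge3$. The bits $\xi_i^\mu$ are independent and equal $1$ with a fixed probability $f\in(0,1)$. We write $\bar\xi_i^\mu=\xi_i^\mu-f$ and $\alpha=p/N$.

The cycle is presented once. The spikes of neuron $i$ divide the times into
\[
S_i=\{\mu:\xi_i^{\mu+1}=1\},\qquad
T_i=\{\mu:\xi_i^{\mu+1}=0,\ \xi_i^{\mu-1}=1\},
\]
and the remaining set $R_i$. A spike of neuron $j$ at a time in $S_i$ induces LTP with probability $a_{ij}$. A spike at a time in $T_i$ induces LTD with probability $b_{ij}$. All inductions are independent, and $P_{ij}^\mu,D_{ij}^\mu\in\{0,1\}$ indicate the LTP and LTD events that occur.

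This is the time window of \citet{MOb} with two changes. Induction is stochastic and all-or-none \citep{Amit94,Petersen98}. Also, LTP takes priority when both pairings occur \citep{Sjostrom01}, so that the two never cancel.

The deviation from balance is given by
\begin{equation}
a_{ij}=b_{ij}e^{y_{ij}},\qquad\text{that is,}\qquad 1+\epsilon_{ij}=b_{ij}/a_{ij}=e^{-y_{ij}}.
\end{equation}
The $b_{ij}$ are independent with a common law, and independent of the patterns. We always assume $a_0\le a_{ij},b_{ij}\le3/4$ for a constant $a_0>0$.

The balance is \textit{precise} if all $y_{ij}=0$. It is \textit{imprecise} if the $y_{ij}$ are independent of each other, of the $b_{ij}$ and of the patterns, with a compactly supported $C^1$ density $\pi$ whose score $s=-\pi'/\pi$ satisfies $\E s^4<\infty$. Then $\E s=0$, and $I=\E s^2$ is the Fisher information. An example is $\pi(y)\propto(\delta^2-y^2)_+^4$, with $I=12/\delta^2$ and $\delta$ as small as we like. These laws do not depend on $N$.

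A learning rule is \textit{cell-autonomous} if $(J_{ij})_j$ and $\theta_i$ are measurable functions of
\[
(\xi_i^\mu)_\mu,\qquad (P_{ij}^\mu,D_{ij}^\mu)_{j,\mu},\qquad (b_{ij})_j,
\]
and of independent randomness. The rule may know all the laws, but not the values $y_{ij}$. Giving it the $b_{ij}$ only strengthens our impossibility results. The class includes metaplasticity, heterosynaptic plasticity, weight normalization and adaptive thresholds. Linear global inhibition is a constant added to the weights and is also included.

Such a rule is \textit{monotone} if $J_{ij}=\Psi_{ij}((P_{ij}^\mu)_\mu)$ with $\Psi_{ij}$ nondecreasing in each argument, where $\Psi_{ij}$ and $\theta_i$ may depend on all the data above except the LTP events. Examples are additive STDP, hard or soft bounds with order-preserving updates, and the linear chain of \citet{Benna15}, each with a preset threshold.

Let $o_i^\mu=F(\sum_{j\ne i}J_{ij}\xi_j^\mu-\theta_i)$ be the response to the cue $\xi^\mu$. Retrieval is \textit{exact} if $o_i^\mu=\xi_i^{\mu+1}$ for all $i$ and $\mu$. Equivalently, the network started at $\xi^1$ follows the cycle forever. The one-step error rate and overlap are
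\begin{equation}
\beta=\frac1{Np}\sum_{i,\mu}\Prob[o_i^\mu\ne\xi_i^{\mu+1}],\qquad
m=\frac1{Npf(1-f)}\sum_{i,\mu}\E[\bar\xi_i^{\mu+1}o_i^\mu].
\end{equation}

\section{Theory}
In this section and the Appendix we fix a neuron $i$, drop its index, and condition on its own spike train. Put $n=|S|$. We call the train \textit{typical} if $|S|$, $|T|$ and $|R|$ are within $p^{2/3}$ of $fp$, $f(1-f)p$ and $(1-f)^2p$. By the bounded differences inequality, this fails with probability at most $Ce^{-cp^{1/3}}$. Here $c$ and $C$ denote positive constants, which may change between occurrences and do not depend on $N$, $p$ or the rule.

The variables belonging to the $N-1$ inputs $j$ are independent and identically distributed. In impossibility proofs we condition on the randomness of the rule, and so take the rule to be deterministic. With $\bar\theta=\theta-f\sum_jJ_j$, the neuron fires on cue $\mu$ when $J\cdot\bar\xi^\mu\ge\bar\theta$.

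\subsection{The Case of Precise Balance}
Balance is useful because it supplies a reference against which LTP events can be compared.

\begin{lemma}\label{lem.diff}
Let $U,U'$ be disjoint nonempty sets of times at all of which a spike of input $j$ induces an event with the same probability $a_j$. Let $J_j$ be the number of events in $U$ divided by $|U|$, minus the number in $U'$ divided by $|U'|$. Let $\theta=(N-1)f(1-f)a_0/(2|U|)$. Then for every $\mu$,
\[
\Prob[o^\mu\ne\one_U(\mu)]\le\exp\big(-cN\min(|U|,|U'|)/|U|^2\big).
\]
\end{lemma}

\begin{proof}
The terms $J_j\xi_j^\mu$ are independent, with mean
\[
f(1-f)\,\E[a]\,\big(\one_U(\mu)/|U|-\one_{U'}(\mu)/|U'|\big).
\]
Put $d=\min(|U|,|U'|)$. Given $a_j$ and $\xi_j^\mu$, the weight $J_j$ has mean at most $1/d$ in absolute value. It is a sum of independent variables whose squared ranges add up to at most $2/d$. Hence $J_j\xi_j^\mu$ has sub-Gaussian norm at most $C/\sqrt d$. The mean potential lies on the required side of $\theta$, at distance at least $\theta$, and Hoeffding's inequality applies.
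\end{proof}

Under precise balance we may take $U=S$ and $U'=T$. For a typical train, each response is then wrong with probability at most $e^{-c/\alpha}$. This rule does not use the $b_j$, so heterogeneity that affects LTP and LTD equally does not change the order of the exponent.

\subsection{The Case of Imprecise Balance}
Let $\G$ be the $\sigma$-field generated by the $b_j$ and all events at the neuron, so that $J$ and $\theta$ are $\G$-measurable. Let $\Hh$ be generated by $\G$ and the $a_j$. Put
\[
k_j=\sum_{\mu\in S}P_j^\mu,\qquad
r_j=\frac{1-a_j}{1-fa_j}\in[\tfrac14,1],\qquad
\ell_j=\frac{k_j-nfa_j}{1-fa_j},\qquad s_j=s(y_j).
\]
Given $\Hh$, all bits $\xi_j^\mu$ are independent. For $\mu\in R$ they have mean $f$. For $\mu\in S$, the bit equals $1$ if $P_j^\mu=1$ and has mean $fr_j$ otherwise. Thus
\begin{equation}\label{eq.post}
\E[\bar\xi_j^\mu\mid\Hh]=(1-f)\frac{P_j^\mu-fa_j}{1-fa_j}\qquad(\mu\in S).
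\end{equation}
Given $a_j$, this conditional mean has variance $f(1-f)(1-r_j)$, and the residual $\xi_j^\mu-\E[\xi_j^\mu\mid\Hh]$ has variance $f(1-f)r_j$. The same formulas hold on $T$ with $D,b$ in place of $P,a$.

\begin{lemma}[Sum rule]\label{lem.sum}
Let $\hat s_j=\E[s_j\mid\G]$. Then $\E[\ell_j\mid\G]=\hat s_j$, and
\begin{equation}\label{eq.sum}
\sum_{\mu\in S}\E[\bar\xi_j^\mu\mid\G]=(1-f)\hat s_j .
\end{equation}
\end{lemma}

\begin{proof}
Given $\G$, the density of $y_j$ is proportional to $\pi(y)\mathcal L(y)$, where
\[
\mathcal L(y)=(fb_je^y)^{k_j}(1-fb_je^y)^{n-k_j}.
\]
We have $\ell_j=\mathcal L'(y_j)/\mathcal L(y_j)$ and $\int\pi\mathcal L'=-\int\pi'\mathcal L=\int s\pi\mathcal L$. This proves the first claim. Summing (\ref{eq.post}) over $S$ gives $(1-f)\ell_j$, which proves the second.
\end{proof}

If $a_j$ were known, the left side of (\ref{eq.sum}) would be of order $\sqrt n$. Here its second moment is at most $I$, whatever $n$ is. A unit weight vector therefore has a total signal of order at most $\sqrt{NI}$ to share among its $n$ cues. The next lemma shows that no choice of weights avoids the noise.

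\begin{lemma}\label{lem.anti}
There is $c_0=c_0(f)\in(0,1)$ with the following property. Let $Y$ be a linear combination of centered independent Bernoulli variables, each either deterministic or with parameter in $[f/8,(1+f)/2]$. Then
\[
\Prob[Y\ge c_0(\E Y^2)^{1/2}]\ge c_0 .
\]
\end{lemma}

\begin{proof}
We may assume $\E Y^2=1$. Expanding gives $\E Y^4\le C$, so H\"older's inequality gives $\E Y_+=\E|Y|/2\ge c$. Apply the Paley--Zygmund inequality to $Y_+$.
\end{proof}

The lemma also applies to $-Y$. We put $c_1=c_0\sqrt{f(1-f)}/2$.

We now define the critical number of patterns. Let $s,r$ refer to one synapse. The function $\tau\mapsto\E[s^2(1-\tau^2r)/(1+\tau r)^2]$ is strictly decreasing, nonnegative at $1$ and nonpositive at $2$. Let $\tau\in[1,2]$ be its zero, and set
\begin{equation}\label{eq.pc}
g=\frac1{1+\tau r},\qquad \Lambda^2=\E[s^2g^2],\qquad
p_c=\Lambda\sqrt{\frac{1-f}{3f^3}\,\frac N{\log N}} .
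\end{equation}
Then $\sqrt I/3\le\Lambda\le\sqrt I$, and the definition of $\tau$ gives
\begin{equation}\label{eq.id}
\E[s^2g^2r]=\frac{\Lambda^2}{\tau^2},\qquad
\E\Big[\frac{s^2(1-g)^2}r\Big]=\Lambda^2,\qquad
\E[s^2g]=\Lambda^2\Big(1+\frac1\tau\Big).
\end{equation}
Let $\Err_\mu$ be the event that the neuron responds wrongly to cue $\mu$, and let $\Err=\bigcup_\mu\Err_\mu$. The following two statements are proved in the Appendix.

\begin{proposition}\label{pr.below}
If $p/p_c\to\kappa\in(0,1)$, there is a cell-autonomous rule with $\Prob[\Err]=o(1/N)$, uniformly over typical trains.
\end{proposition}

\begin{proposition}\label{pr.above}
Let $\kappa>1$ and $\eta=\frac3{10}(1-\kappa^{-2})$. If $p\ge\kappa p_c$, then for every cell-autonomous rule, every typical train and every function $\varphi$ of the patterns with values in $[0,1]$,
\[
\E[\varphi\one_\Err]\ge N^{-1+2\eta}\big(c_0\,\E\varphi-o(1)\big).
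\]
The term $o(1)$ is uniform in $p$, the rule, the train and $\varphi$.
\end{proposition}

The function $\varphi$ is needed because all neurons see the same patterns. Without it, their errors could all be concentrated on a rare set of patterns.

\subsection{The Case of Monotone Synapses}
Consider a monotone rule. Condition also on the $b_j$ and the LTD events, which fixes $\Psi_j$ and $\theta$. For a given vector $\bm y=(y_j)$, let $h_1(\bm y)$ be the probability of firing on a uniformly chosen cue in $S$. Let $h_0(\bm y)$ be the probability of firing on a cue in $R$. The latter equals $\Prob[\sum_j\xi_j^0\Psi_j(P_j)\ge\theta]$, where $\xi^0$ denotes a fresh pattern and the $P_j^\nu$, $\nu\in S$, are independent with means $fb_je^{y_j}$. This defines $h_0$ whenever these means are at most $1$, and $h_0$ is nondecreasing in each $y_j$.

The next lemma says that an imbalance of order $1/n$ makes a random cue almost as effective as a stored one.

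\begin{lemma}\label{lem.mono}
Let $K$ be an integer with $1\le K\le cn$, and let $d=2K/(fa_0n)$. Then
\[
h_1(\bm y)\le h_0(\bm y+d\one)+C/\sqrt K .
\]
\end{lemma}

\begin{proof}
Sample $\xi^0$ and the $P_j$ at $\bm y$. Regard $P_j$ as a subset of $S$, and put
\[
u_0=\sum_j\xi_j^0\Psi_j(P_j),\qquad
\Delta_j(\nu)=\xi_j^0\big[\Psi_j(P_j\cup\{\nu\})-\Psi_j(P_j)\big]\ge0 .
\]
An input that is active in cue $\mu\in S$ has an event at $\mu$ with probability $a_j$ instead of $fa_j$. The potential on a uniform cue $\mu\in S$ therefore has the law of $u_0+\sum_jB_j\Delta_j(\mu)$, where the $B_j$ are independent Bernoulli variables with means $1-r_j\le3/4$.

Independently of $\mu$, add each time $\nu\in S$ to each $P_j$ with probability $2K/n$. The new event probabilities are at most $fa_j+2K/n\le fa_je^d\le1$. The new potential is at least $u_0+\sum_j\Delta_j^*$, where $\Delta_j^*$ is the largest $\Delta_j(\nu)$ among the added times, or $0$ if there is none. It suffices to couple the two experiments, given $\xi^0$ and the original $P_j$, so that $\sum_j\Delta_j^*\ge\sum_jB_j\Delta_j(\mu)$ except with probability $C/\sqrt K$.

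For each $j$, rank the times by $\Delta_j(\nu)$, and let $q_j$ be the $\lceil n/K\rceil$-th largest value. Let $B_j^*$ indicate that one of the top $\lceil n/K\rceil$ times was added. Its mean is at least $1-e^{-2}>3/4$, so we may obtain $B_j$ from $B_j^*$ by independent thinning. Put
\[
Z_j=(\Delta_j^*-q_j)_+,\qquad V_j=(\Delta_j(\mu)-q_j)_+,\qquad V=\sum_jV_j .
\]
Then $\Delta_j^*\ge B_j^*q_j+Z_j$ and $B_j\Delta_j(\mu)\le B_j^*q_j+V_j$. It remains to bound $\Prob[\sum_jZ_j<V]$.

For $z\ge0$ we have $\Prob[V_j>z]<1/K$, and so
\[
\Prob[Z_j>z]\ge1-e^{-2K\Prob[V_j>z]}\ge\tfrac K2\Prob[V_j>z].
\]
Choose $w\ge0$ with $\Prob[V>w]\le K^{-1/2}\le\Prob[V\ge w]$. If $w=0$ we are done. Otherwise, the sum of independent variables $\sum_j\min(Z_j,w)$ has mean at least $\frac K2\E\min(V,w)\ge\sqrt Kw/2$, and variance at most $w$ times its mean. By Chebyshev's inequality it is below $w$ with probability at most $C/\sqrt K$. Adding $\Prob[V>w]$ finishes the proof.
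\end{proof}

\section{Results}
We now return to the whole network. The first theorem gives its error-free capacity.

\begin{theorem}\label{th.exact}
In the model of section 2, let $N\to\infty$, and let $p_c$ be given by (\ref{eq.pc}).
\begin{enumerate}
\item[(a)] Under imprecise balance, if $p/p_c\to\kappa\in(0,1)$, some cell-autonomous rule gives exact retrieval with probability tending to $1$.
\item[(b)] Under imprecise balance, if $p\ge\kappa p_c$ for a fixed $\kappa>1$, the probability of exact retrieval tends to $0$, uniformly over all cell-autonomous rules.
\item[(c)] Under precise balance, there is $c>0$ such that for $\log^4N\le p\le cN/\log N$, a cell-autonomous rule that does not use the $b_{ij}$ gives exact retrieval with probability tending to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three cases, a train is atypical with probability $o(1/N)$. Part (a) follows from Proposition~\ref{pr.below} and a union bound. Part (c) follows in the same way from Lemma~\ref{lem.diff} with $U=S$ and $U'=T$.

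For (b), let $e_i$ be the conditional probability, given all patterns, that neuron $i$ makes an error. Apply Proposition~\ref{pr.above} to $\varphi=\one\{e_i<N^{-1+\eta}\}$. Its left side is $\E[\varphi e_i]\le N^{-1+\eta}$, so $\E\varphi=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the neurons have $e_i\ge N^{-1+\eta}$. Given the patterns, different neurons have independent data. The probability of exact retrieval is therefore
\[
\E\prod_i(1-e_i)\le e^{-N^\eta/2}+o(1).\qedhere
\]
\end{proof}

Beyond this capacity, errors are unavoidable. The second theorem gives their rate.

\begin{theorem}\label{th.rate}
Under imprecise balance there are constants $c,C>0$ such that, for large $N$ and $C\sqrt N\le p\le cN$,
\[
c\,\alpha\le\inf\beta\le C\alpha\log(1/\alpha),
\]
where the infimum is over all cell-autonomous rules. Under precise balance, in the same range, $\inf\beta\le e^{-c/\alpha}+Ce^{-cp^{1/3}}$.
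\end{theorem}

\begin{proof}
The last claim was shown in section 3.1.

For the lower bound, fix a neuron with a typical train. Let $X$ be the matrix with rows $X^\mu=\E[\bar\xi^\mu\mid\G]$, $\mu\in S$. A matrix with at most $N$ rows and columns and independent centered entries bounded by $1$ has expected operator norm at most $C\sqrt N$ \citep[Theorem 4.4.5]{Vershynin18}. By Jensen's inequality the same bound holds for $X$. Also $\E\|\hat s\|^2\le NI$. So with probability at least $1/2$, both $\|X\|$ and $\|\hat s\|$ are at most $C\sqrt N$. Condition on $\G$ and assume this event.

If $J=0$, the neuron is wrong on all of $S$ or on all of $R$. Otherwise normalize $\|J\|=1$. If $\bar\theta\le c_1$, Lemma~\ref{lem.anti} shows that each cue in $R$ gives an error with probability at least $c_0$. If $\bar\theta>c_1$, the same holds for each cue in $B=\{\mu\in S:J\cdot X^\mu<\bar\theta\}$. In that case the sum rule gives
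\[
\|\hat s\|\ge\sum_{\mu\in S}J\cdot X^\mu\ge c_1(n-|B|)-\sqrt{|B|}\,\|X\| .
\]
When $n/\sqrt N$ is large enough, this forces $|B|\ge cn^2/N$. In every case the expected number of errors is at least $cp^2/N$, so $\beta\ge c\alpha$.

For the upper bound, the neuron gives up some of its spikes and uses them as a reference. Let $\gamma=C\alpha\log(1/\alpha)$, which is at most $1/3$ for small $\alpha$. Apply Lemma~\ref{lem.diff} with $U'\subset S$, $|U'|=\lceil\gamma n\rceil$ and $U=S\setminus U'$. The cues in $U'$ contribute at most $\gamma+1/p$ to $\beta$. Every other cue gives an error with probability at most $e^{-c\gamma/\alpha}\le\alpha$. Both $1/p$ and the probability of an atypical train are $O(\alpha)$.
\end{proof}

The rule just used stores some transitions with the wrong sign. The third theorem shows what happens to synapses that never do this.

\begin{theorem}\label{th.mono}
Every monotone rule satisfies the following bounds.
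\begin{enumerate}
\item[(a)] Under imprecise balance, $m\le f+C(\sqrt N/p)^{1/3}$.
\item[(b)] Suppose instead that all $y_{ij}$ equal one number $y$, not known to the rule, which ranges over an interval on which $a_0\le a_{ij}\le3/4$. For every $\gamma>0$, the set of $y$ for which $m\ge f+\gamma$ has length at most $C/(\gamma^3p)$. Here $C$ depends only on $f$ and $a_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Cues in $T$ contribute nonpositively to $m$. Counting the cues in $S$ and $R$ gives
\[
m\le\langle h_1-(1-f)h_0\rangle+Cp^{-1/3}\le f+\langle h_1-h_0\rangle+Cp^{-1/3}.
\]
The brackets average over neurons, typical trains and the other variables fixed in section 3.3.

For (a), we may assume that $p/\sqrt N$ is large. Shifting the density of $\bm y$ by $d\one$ changes it in $L^1$ by at most $d\,\E|\sum_js_j|\le d\sqrt{NI}$. Lemma~\ref{lem.mono} then gives
\[
\langle h_1-h_0\rangle\le C\big(K\sqrt N/p+K^{-1/2}\big).
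\]
Take $K=\lceil(p/\sqrt N)^{2/3}\rceil$.

For (b), the interval has bounded length and $m\le1$, so we may assume that $\gamma\le1$ and that $\gamma^3p$ is large. Take $K=\lceil C/\gamma^2\rceil$. By Lemma~\ref{lem.mono}, $m\ge f+\gamma$ implies
\[
\langle h_0((y+d)\one)-h_0(y\one)\rangle\ge\gamma/2 .
\]
Since $h_0$ is nondecreasing with values in $[0,1]$, the left side is nonnegative and its integral over $y$ is at most $d$. The set in question has length at most $2d/\gamma\le C/(\gamma^3p)$.
\end{proof}

The order $\sqrt N$ in (a) is attained. The monotone rule $J_j=k_j/n-f\E a$, with the threshold of Lemma~\ref{lem.diff} for $U=S$, has a signal of order $N/p$ and a variance of at most $N$. Its overlap is therefore close to $1$ when $p$ is large and $p/\sqrt N$ is small.

\citet{MOb} take $f=0.1$ and require an overlap of $0.5$. Under the one-step form of that criterion, (b) says that tolerating a range of imbalances of width $\epsilon$ forces $p=O(1/\epsilon)$, for every $N$ and every monotone rule.

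\section{Summary and Discussion}
We have found the error-free capacity of the best cell-autonomous rule under all-or-none STDP with a persistent imbalance at each synapse. The exponent $1/2$ does not depend on the width of the imbalance distribution. The width enters only the constant $\Lambda$, which is comparable to $\sqrt I$. Balance on average is thus not enough for error-free retrieval when the average is over synapses. This contrasts with the robustness that \citet{MOa} found when the average is over pairings at one synapse.

The loss comes from missing information, so additional synaptic states cannot repair it. A neuron can reach a small one-step error rate at a small positive loading rate, but only by losing a positive fraction of its responses, and only with a rule that is not monotone in our sense.

Several restrictions should be kept in mind.
\begin{itemize}
\item Presynaptic spikes reach the rule only through all-or-none events, and the LTP probability is uncertain even given the LTD probability. A known LTP probability, or a reliable separate count of presynaptic spikes, could serve as another reference.
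\item The firing rate and the imbalance distribution are fixed as $N$ grows. The theorems do not say how large $N$ must be when either $f$ or the width is small.
\item Nonlinear control of the network activity is not covered.
\item The optimal rule of Theorem~\ref{th.exact}(a) uses the $b_{ij}$ and is not proposed as a biological mechanism.
\item Theorems~\ref{th.rate} and \ref{th.mono} concern one step from a stored pattern, and a logarithmic gap remains in Theorem~\ref{th.rate}.
\end{itemize}

\appendix
\section{Appendix. Derivation of the Capacity under Imprecise Balance}
Throughout the Appendix, $n=(1+o(1))fp\ge N^{1/2-o(1)}$.

\subsection{Proof of Proposition~\ref{pr.below}}
\textit{The rule.} For a function $\psi(a,b)$ put $\lambda_0=(\E\psi^2)^{1/2}$ and $\lambda_1=(\E[\psi^2r])^{1/2}$. By (\ref{eq.id}), the choice $\psi=sg$ gives $\E[\psi s]=\Lambda(\lambda_0+\lambda_1)$. Approximating $sg$ in $L^2$, we find a bounded continuous $\psi$ and $\zeta>0$ with
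\begin{equation}\label{eq.psi}
\E[\psi s]>(1+3\zeta)\kappa\Lambda(\lambda_0+\lambda_1).
\end{equation}
Put $\hat a_j=\min\{k_j/(fn),3/4\}$ and $W_j=\psi(\hat a_j,b_j)$. Then $W_j$ is bounded and tends to $\psi(a_j,b_j)$ in probability.

The rule ignores LTD events. Let $\G_0$ be generated by the $b_j$ and the LTP events. Given the $b_j$, the LTD events are independent of the $a_j$ and of everything at times in $S$. So $\hat s_j=\E[s_j\mid\G_0]$, and Lemma~\ref{lem.sum} holds for $\G_0$. Cues outside $S$ are independent of $\G_0$.

Let $\rho_j=\E[fr_j\mid\G_0]\le f$, which is a function of $(k_j,b_j)$. For $\mu\in S$ we have $\E[\xi_j^\mu\mid\G_0]=\rho_j+(1-\rho_j)P_j^\mu$. By the sum rule,
\[
\E[\bar\xi_j^\mu\mid\G_0]=\frac{(1-f)\hat s_j}n+Y_j^\mu,\qquad
Y_j^\mu=(1-\rho_j)\Big(P_j^\mu-\frac{k_j}n\Big).
\]
Let $V$ be the orthogonal projection of $W$ on the span of the vectors $Y^\mu$, $\mu\in S$, and set $J=W-V$. This gives all cues in $S$ the same signal:
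\begin{equation}\label{eq.field}
J\cdot\bar\xi^\mu=\one_S(\mu)\frac{1-f}nJ\cdot\hat s+(W-V)\cdot\omega^\mu,\qquad
\omega^\mu=\xi^\mu-\E[\xi^\mu\mid\G_0].
\end{equation}
With $\Gamma=\sqrt{3f(1-f)N\log N}$, the threshold is $\bar\theta=(1+2\zeta)\lambda_0\Gamma$.

\textit{The correction $V$ is small.} Let $Y$ be the matrix with rows $Y^\mu$. Its columns $Y_j\in\mathbb R^S$ are independent. Each has exchangeable entries with sum zero, and $\|Y_j\|^2\le n$. Hence $\E[Y_jY_j^{\mathsf T}]$ is the projection on $\one^\perp$ multiplied by
\[
\frac{\E[(1-\rho_j)^2k_j(n-k_j)]}{n(n-1)}\ge(1-f)^2\,\E[fa(1-fa)]\ge c .
\]
We use the matrix Chernoff bound \citep[Theorem 1.1]{Tropp12}. For a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, whose expectation has least eigenvalue $\lambda$, the least eigenvalue is below $\lambda/2$ with probability at most $de^{-\lambda/(8B)}$. It follows that $YY^{\mathsf T}\ge cN$ on $\one^\perp$, except with probability $ne^{-cN/n}$.

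Each $Y^\mu\cdot W$ is a sum of independent bounded terms. They are centered, since $\E[Y_j^\mu\mid k_j,b_j]=0$. By Hoeffding's inequality, all these sums are at most $\sqrt N\log N$ in absolute value, except with probability $O(N^{-2})$. On both events,
\[
\|V\|^2\le\|YW\|^2/(cN)\le Cn\log^2N\le N^{1/2+o(1)}.
\]

\textit{The signal.} The terms $W_j\hat s_j$ are independent, have bounded fourth moments, and have mean $\E[W_js_j]\to\E[\psi s]$. Their sum deviates from its mean by more than $N^{9/10}$ with probability $O(N^{-8/5})$. By Chebyshev's inequality, $\|\hat s\|^2\le N^{5/4}$ except with probability $O(N^{-3/2})$, and then $|V\cdot\hat s|=o(N)$. Thus $J\cdot\hat s=N(\E[\psi s]+o(1))$ except with probability $o(1/N)$.

Since $(1-f)N/(fp_c)=\Gamma/\Lambda$, inequality (\ref{eq.psi}) shows that the signal in (\ref{eq.field}) is then at least $(1+3\zeta)(\lambda_0+\lambda_1)\Gamma$ for $\mu\in S$ and large $N$.

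\textit{The noise.} Given $\G_0$ and the bound on $\|V\|$, Hoeffding's inequality gives $|V\cdot\omega^\mu|\le\sqrt N$ for all $\mu$, except with probability $o(1/N)$.

The terms $W_j\omega_j^\mu$ are independent, bounded and centered. For $\mu\notin S$ their variance tends to $f(1-f)\lambda_0^2$. For $\mu\in S$, replacing $\E[\xi_j^\mu\mid\G_0]$ by any other $\G_0$-measurable predictor can only increase $\E(W_j\omega_j^\mu)^2$. Use the predictor given by (\ref{eq.post}) with $\hat a_j$ in place of $a_j$. By bounded convergence, the variance is at most $f(1-f)\lambda_1^2+o(1)$.

Bernstein's inequality now gives
\[
\Prob\big[|W\cdot\omega^\mu|>(1+\zeta)\lambda_{\one_S(\mu)}\Gamma\big]\le N^{-3/2-\zeta}.
\]
There are at most $\sqrt N$ cues. So, except with probability $o(1/N)$, the potential (\ref{eq.field}) exceeds $\bar\theta$ on $S$ and is below $\bar\theta$ elsewhere. \qed

\subsection{Proof of Proposition~\ref{pr.above}}
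We may assume $\|J\|=1$, because $J=0$ always gives an error. The plan is to tilt the law of a single cue, in a way that does not depend on the rule, until cues in $R$ and in $S$ have the same average potential.

\textit{Step 1: the tilted laws.} Put $\sigma_j=s_j\one\{|s_j|\le N^{1/8}\}$, $g_j=1/(1+\tau r_j)$ and
\[
u_j=\frac{1-f}n\,\sigma_jg_j,\qquad v_j=\frac{1-f}n\,\sigma_j(1-g_j).
\]
For $\mu\in R\cup S$ define $L_\mu=\prod_j(1+z_j^\mu)$, where
\[
z_j^\mu=\frac{u_j\bar\xi_j^\mu}{f(1-f)}\quad(\mu\in R),\qquad
z_j^\mu=-\frac{v_j(\xi_j^\mu-\E[\xi_j^\mu\mid\Hh])}{f(1-f)r_j}\quad(\mu\in S).
\]
For large $N$ we have $|z_j^\mu|\le N^{-1/3}$, and $\E[L_\mu\mid\Hh]=1$. Let $Q_\mu$ be the law with density $L_\mu$. It agrees with the original law on $\Hh$, and the bits remain independent given $\Hh$. The conditional mean of $\xi_j^\mu$ moves by $u_j$ if $\mu\in R$, and by $-v_j(1-P_j^\mu)/(1-fa_j)$ if $\mu\in S$. In particular, Lemma~\ref{lem.anti} applies under $Q_\mu$ given $\Hh$.

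\textit{Step 2: the cost of a tilt.} By (\ref{eq.id}), in both cases
\[
\frac N2\E(z_j^\mu)^2\le\frac{(1-f)\Lambda^2N}{2fn^2}\le\Big(\frac3{2\kappa^2}+o(1)\Big)\log N=\Big(\frac32-5\eta+o(1)\Big)\log N .
\]
For fixed $\zeta>0$, Taylor's formula and independence over $j$ give
\[
\E L_\mu^{1+\zeta}\le N^{\zeta(1+\zeta)(3/2-5\eta)+o(1)}.
\]
Taking $\zeta$ small and using Markov's inequality, we obtain
\begin{equation}\label{eq.cost}
Q_\mu[L_\mu>N^{3/2-3\eta}]\le N^{-c}.
\end{equation}

The tilt is much less visible in the pattern alone. Under $Q_\mu$, the bits of $\xi^\mu$ are independent with mean $f+\E u_j$ or $f-\E v_j$. Put $\lambda=1/(1+5\tau/8)$. Since $r\in[1/4,1]$ and $\tau\le2$, we have $|1-\lambda/g|\le1/3$. Using $\E s=0$,
\[
|\E[s(1-g)]|=|\E[sg]|=|\E[sg(1-\lambda/g)]|\le\Lambda/3 .
\]
The same bounds hold for $\sigma$ up to $o(1)$. Shifting the means of at most $N$ bits by $t$ gives a density with second moment at most $\exp(Nt^2/(f(1-f)))$. Therefore
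\begin{equation}\label{eq.marg}
\E\big[\E[L_\mu\mid\xi^\mu]^2\big]\le N^{1/3+o(1)}.
\end{equation}

\textit{Step 3: one tilted cue has little effect on $\varphi$.} Put $\bar\varphi=\E[\varphi\mid\Hh]$ and $\varphi_\mu=\E[\varphi\mid\Hh,\xi^\mu]$. We claim that
\begin{equation}\label{eq.dec}
\frac1p\sum_{\mu\in R\cup S}\E\big[L_\mu|\varphi_\mu-\bar\varphi|\big]\le N^{-1/24+o(1)}.
\end{equation}
Let $\chi_{j\nu}=\bar\xi_j^\nu/\sqrt{f(1-f)}$, and expand $\varphi=\sum_A\hat\varphi(A)\chi_A$. Here $A$ runs over sets of pairs $(j,\nu)$, and $\chi_A$ is the product over $A$. Put $X_{j\nu}=\E[\chi_{j\nu}\mid\Hh]$. Given all $(a_j,b_j)$, these variables are independent and centered, with variances at most $3/4$.

Let $A_\mu$ be the part of $A$ at time $\mu$. Then
\[
\varphi_\mu=\sum_A\hat\varphi(A)\chi_{A_\mu}X_{A\setminus A_\mu}.
\]
Let $\varphi_\mu^0$ collect the terms with $A_\mu=\emptyset$. Condition on all $(a_j,b_j)$ and on the bits and events at time $\mu$, which together determine $L_\mu$. By orthogonality, the conditional mean of $(\varphi_\mu-\varphi_\mu^0)^2$ is at most
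\[
H_\mu=\sum_{B:\,B_\mu=\emptyset}\Big(\frac34\Big)^{|B|}
\Big(\sum_{A:\,A\setminus A_\mu=B,\ A_\mu\ne\emptyset}\hat\varphi(A)\chi_{A_\mu}\Big)^2 .
\]
This is a function of $\xi^\mu$ alone. For fixed $\xi^\mu$, the inner sums are the Fourier coefficients of $\varphi$ minus its average over $\xi^\mu$. That difference is bounded by $1$, so $H_\mu\le1$ by Parseval's identity. A set $A$ that meets $k$ times has $|A\setminus A_\mu|\ge k-1$, and hence
\[
\sum_\mu\E H_\mu\le\max_{k\ge1}k(3/4)^{k-1}\sum_A\hat\varphi(A)^2\le2 .
\]
By (\ref{eq.marg}) and the Cauchy--Schwarz inequality,
\[
\E[L_\mu(\varphi_\mu-\varphi_\mu^0)^2]\le\E[L_\mu H_\mu]\le N^{1/6+o(1)}(\E H_\mu)^{1/2}.
\]
Also $\bar\varphi-\varphi_\mu^0=\E[\varphi_\mu-\varphi_\mu^0\mid\Hh]$, so $\E[L_\mu(\bar\varphi-\varphi_\mu^0)^2]\le\E H_\mu$. Summing over $\mu$,
\[
\frac1p\sum_\mu\E[L_\mu(\varphi_\mu-\bar\varphi)^2]\le N^{1/6+o(1)}p^{-1/2}\le N^{-1/12+o(1)}.
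\]
Another use of the Cauchy--Schwarz inequality gives (\ref{eq.dec}).

\textit{Step 4: the tilted potentials meet.} Let $M_\mu$ be the mean of $J\cdot\bar\xi^\mu$ under $Q_\mu$, given $\Hh$. For $\mu\in R$ it is $J\cdot u$. On $S$, we use (\ref{eq.post}), the identity $(1-k_j/n)/(1-fa_j)=1-\ell_j/n$, and $u+v=(1-f)\sigma/n$. They give
\begin{equation}\label{eq.meet}
\frac1n\sum_{\mu\in S}M_\mu=J\cdot u+\frac{1-f}nJ\cdot(\ell-\sigma)+\frac1n\sum_jJ_jv_j\ell_j .
\end{equation}
We show that the last two terms tend to $0$ in $L^2$, uniformly in the rule. The last has second moment at most $n^{-2}\sum_j\E[v_j^2\ell_j^2]\le C\E\|v\|^2/n$, and $\E\|v\|^2=O(\log N)$.

For the other term, Lemma~\ref{lem.sum} lets us write $\ell_j-\sigma_j=\E[s_j-\sigma_j\mid\G]+t_j$, where the $t_j$ are independent and centered given $\G$. The first part has expected squared norm at most $N\E(s-\sigma)^2\le CN^{3/4}$. Since $J$ is $\G$-measurable and $\E\ell_j^8\le Cn^4$,
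\[
\E(J\cdot t)^2=\E\sum_jJ_j^2t_j^2\le\E\max_jt_j^2\le(N\,\E t_j^8)^{1/4}\le CN^{1/4}(n+N^{1/4}).
\]
Both bounds are $o(n^2)$, as required.

Let $\Omega\in\Hh$ be the event that the left side of (\ref{eq.meet}) is at most $J\cdot u+c_1/2$ and that $\|v\|\le(\log N)/8$. Its probability tends to $1$. We divide it into three $\Hh$-measurable parts.
\begin{itemize}
\item On $\Omega_1$, $\bar\theta\le J\cdot u+c_1$. Put $G=R$.
\item On $\Omega_2$, $\bar\theta>J\cdot u+c_1$ and $M_\mu\ge\bar\theta-\log N$ for all $\mu\in S$. Put $G=\{\mu\in S:M_\mu<\bar\theta\}$. The average of $M_\mu-\bar\theta$ over $S$ is at most $-c_1/2$, so $|G|\ge c_1n/(2\log N)$.
\item On the remainder $\Omega_3$, some $\mu\in S$ has $M_\mu<\bar\theta-\log N$.
\end{itemize}
On $\Omega_1\cup\Omega_2$, Lemma~\ref{lem.anti} gives $Q_\mu[\Err_\mu\mid\Hh]\ge c_0$ for every $\mu\in G$.

On $\Omega_3$, the tilt moves the mean potential by at most $4\|v\|\le(\log N)/2$. So the untilted mean for that cue is still at least $(\log N)/2$ below the threshold, and its variance is at most $1/4$. Chebyshev's inequality gives $\Prob[\Err\mid\Hh]=1-o(1)$, and therefore
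\begin{equation}\label{eq.three}
\E[\varphi\one_\Err\one_{\Omega_3}]\ge\E[\varphi\one_{\Omega_3}]-o(1).
\end{equation}

\textit{Step 5: return to the original law.} Put $w_\mu=\one_G(\mu)/|G|$ on $\Omega_1\cup\Omega_2$, and $w_\mu=0$ elsewhere. Then $w_\mu\le C(\log N)/p$. Let $Z=\sum_\mu w_\mu L_\mu$. The variables $w_\mu$, $L_\mu$ and $\one_{\Err_\mu}$ are determined by $\Hh$ and $\xi^\mu$. So (\ref{eq.dec}) gives
\begin{align*}
\E[Z\varphi\one_\Err]&\ge\sum_\mu\E[w_\mu L_\mu\varphi_\mu\one_{\Err_\mu}]
\ge\sum_\mu\E[w_\mu\bar\varphi L_\mu\one_{\Err_\mu}]-o(1)\\
&\ge c_0\,\E[\varphi\one_{\Omega_1\cup\Omega_2}]-o(1).
\end{align*}
If $L_\mu\le N^{3/2-3\eta}$, then $w_\mu L_\mu\le N^{1-2\eta}/2$ for large $N$. Given $\Hh$, the remainder $Z-w_\mu L_\mu$ is independent of $L_\mu$ and has mean at most $1$. By (\ref{eq.cost}) and Markov's inequality,
\[
\E[Z\one\{Z>N^{1-2\eta}\}]=\sum_\mu\E[w_\mu L_\mu\one\{Z>N^{1-2\eta}\}]
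\le CN^{-c}\log N+2N^{-1+2\eta},
\]
which tends to $0$. Since $Z$ vanishes outside $\Omega_1\cup\Omega_2$, we conclude that
\[
N^{1-2\eta}\,\E[\varphi\one_\Err\one_{\Omega_1\cup\Omega_2}]\ge c_0\,\E[\varphi\one_{\Omega_1\cup\Omega_2}]-o(1).
\]
Adding (\ref{eq.three}) and using $\Prob[\Omega]\to1$ proves the proposition. \qed

\end{document}
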